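# Approximating Minimum Feedback Sets in Directed Graphs in Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel complexity of the weighted *feedback vertex set* (FVS) and *feedback edge set* (FES) problems in directed graphs, and of their generalizations SUBSET-FVS and SUBSET-FES. For all four problems we give a randomized algorithm that runs in polylogarithmic time on polynomially many processors and has approximation factor $O(\log n(\log\log n)^2)$. This is within $O(\log\log n)$ of the sequential factor of Seymour and of Even, Naor, Schieber and Sudan. Their method starts from a near-optimal fractional feedback set, and we give evidence that this step cannot be parallelized: for any fixed $\delta>0$, an NC algorithm approximating the fractional optimum within $(\log n)^{1-\delta}$ would put all of P in polylogarithmic space. Our algorithm never computes a near-optimal fractional feedback set. It learns an ordering of the graph from single-commodity flows.

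## 1 Introduction

A feedback set of a directed graph is a set of vertices, or of edges, whose removal leaves no directed cycle. The FVS and FES problems ask for one of minimum weight. In SUBSET-FVS and SUBSET-FES, only the cycles that meet a given set of special vertices and edges have to be destroyed. We write $n$ for the number of vertices, $\tau$ for the optimum, and $\tau^*$ for the fractional optimum.

Leighton and Rao [21] obtained an $O(\log^2 n)$ approximation by recursive bisection. Seymour [27] bounded the integrality gap by $O(\log\tau^*\log\log\tau^*)$ in the unweighted case. Even, Naor, Schieber and Sudan [12] turned this into an $O(\log n\log\log n)$ approximation for all four weighted problems. To find the fractional solution, they adapted the parallel algorithm of Luby and Nisan [23] for positive linear programs. The adaptation is sequential. There are exponentially many cycles, and it takes $O(n^2\log n)$ iterations for fixed accuracy.

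It is natural to ask whether the parallelism can be recovered. The fractional problem is dual to a directed multi-commodity flow problem. The relevant flow algorithms use a number of rounds that grows with the length of the paths [3], or treat the commodities one after another [9]. Recursive bisection has logarithmic recursion depth, but it guarantees only $O(\log^{3/2}n)$ even with the separators of [1]. We know of no earlier polylogarithmic-time algorithm with factor $(\log n)^{1+o(1)}$.

We show that nearly the whole guarantee of [12] can be obtained in parallel, although its fractional solution very likely cannot.

The algorithm repeatedly shrinks a feedback set $F$. It guesses an order of the edges of $F$ and tries to route flow against that order. If little flow can be routed, a cheap cut replaces a large part of $F$. Otherwise, provided $F$ is far from optimal, the flow reveals many mistakes in the guess. A matrix Perceptron turns these mistakes into a new guess, and it converges in polylogarithmically many rounds.

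Several ideas come from earlier work. Shrinking a feedback set by ordering it is due to Chen et al. [8], who try all orders. The alternation of guesses and flows follows the cut-matching game [20] and the method of Arora and Kale [2]. The learner is the $p$-norm Perceptron [15] applied to singular values. Hazan, Kale and Shalev-Shwartz [17] showed that order matrices can be learned efficiently. Other sources are credited where they are used.

Our results are as follows.

1. A randomized parallel (RNC) algorithm with factor $O(\log n(\log\log n)^2)$ for weighted FVS, FES, SUBSET-FVS and SUBSET-FES, and for multi-cut in circular networks. For integer weights, $n$ may be replaced by $\tau$ (§3–§5).
2. For each fixed $\delta>0$, a polylogarithmic-space reduction from circuit evaluation to approximating the unweighted fractional FVS optimum within $(\log n)^{1-\delta}$ (§6). The reduction has quasi-polynomial size, so we do not claim P-completeness.

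We make no attempt to minimize the number of processors.

## 2 The problems and basic tools

It suffices to treat SUBSET-FES with special edges only. A special vertex is replaced by its outgoing edges. Vertex weights are handled by splitting each vertex into an edge and giving the original edges infinite weight. A multi-cut in a circular network [12] is the case in which the special edges are the infinite-weight edges from the sinks to their sources.

Thus the input is a graph $G$ with $m\le n^2$ edges, weights $c(e)\in[0,\infty]$, and a set of special edges. A cycle is *interesting* if it contains a special edge. We assume $\tau<\infty$.

**Proposition 1.** *At the loss of a factor of 2, we may assume that the weights are integers in $[1,m^2+1]$ and that a feedback set of weight at most $m^2$ is given. If the original weights are integers, the new optimum is at most $\tau^2$.*

*Proof.* Take all edges of weight zero into the solution, and stop if no interesting cycle remains. Let $b$ be the least weight such that the edges of weight at most $b$ form a feedback set $F_0$. Then $b\le\tau\le mb$. Replace $c(e)$ by $\min\{\lceil mc(e)/b\rceil,\ m^2+1\}$. Now $F_0$ weighs at most $m^2$, and the optimum is at most $2m\tau/b$. A set of new weight $k\le m^2$ has old weight at most $kb/m$.

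If the weights are integers and $b\le m$, apply only the truncation at $m^2+1$. If $b>m$, then $m^2\le\tau^2$. ∎

Shortest paths and matrix powers can be computed in NC. A minimum cost circulation with polynomially bounded integer capacities and costs can be computed in RNC, by the standard reduction to weighted bipartite matching [19, 25]. Optimal dual values are obtained from distances in the residual graph. An integral flow is decomposed into paths by pairing the units that enter and leave each vertex.

Every randomized step below has an output that can be checked, so running independent copies makes its failure probability negligible. Logarithms are to base 2, and inside $O(\cdot)$ they are read as being at least 1.

For matrices, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\|A\|_p$ is the $\ell_p$ norm of the singular values. We use $\langle A,B\rangle\le\|A\|_\infty\|B\|_1$. We also use the inequality of Ball, Carlen and Lieb [4]: for $p\ge2$,

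$$\|A+B\|_p^2+\|A-B\|_p^2\le 2\|A\|_p^2+2(p-1)\|B\|_p^2. \tag{1}$$

## 3 Ordering a graph with few short cycles

In §3–§5, $k$ is an integer larger than a suitable constant, and $\Lambda=\lceil\log k\rceil$. An *ordered partition* is a sequence of disjoint classes $S_1,\dots,S_r$. An arc is *backward* if it leads from a class to an earlier one.

### 3.1 The decomposition

The next lemma is a parallel form of Seymour's sphere growing. Sequential decompositions with the same loss appear in [6, 22], and the random radii follow Bartal [5].

**Lemma 2.** *There is an integer $g=O(\log k\log\log k)$ with the following property. Given a directed graph $H$ on at most $k$ vertices, one can find in RNC an ordered partition of at least two thirds of its vertices, such that no arc is backward and any two vertices of one class are at distance at most $g$ in $H$.*

*Proof.* Let $J$ be the least integer with $2^{2^J}>k$. For $0\le j<J$, put

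$$t_j=2\cdot2^{2^{j+1}},\qquad p_j=\frac{2^j}{24\Lambda},\qquad w_j=\left\lceil\frac{\ln(t_j\Lambda^4)}{p_j}\right\rceil .$$

Let $r_J=0$, $r_j=r_{j+1}+w_j$, and $g=2r_0$. Since $w_j=O(\Lambda+2^{-j}\Lambda\log\Lambda)$, we have $g=O(\Lambda\log\Lambda)$.

*The procedure.* To decompose a vertex set $U$, put $n_j=|U|/2^{2^j}$. Let $Q$ consist of the vertices whose out-ball of radius $r_0$ in $H[U]$ has at most $n_0$ vertices. Vertices will be removed from $U$. Distances and out-balls $B(v,r)$ refer to the graph induced on those that remain.

For $j=0,\dots,J-1$, phase $j$ repeats the following step $5\Lambda$ times.

> Let $Q'$ be the set of remaining $v\in Q$ with $|B(v,r_{j+1})|>n_{j+1}$. If $Q'\ne\emptyset$, choose centers $v_1,\dots,v_{t_j}$ independently and uniformly from $Q'$. Give them independent radii $\rho_i=r_{j+1}+Y_i$, where $Y_i\in\{0,\dots,w_j\}$ and $\Pr[Y_i\ge y]=(1-p_j)^y$ in that range. Each remaining vertex $u$ finds the first $i$, if any, with $dist(v_i,u)\le\rho_i+1$. If equality holds, $u$ is discarded. Otherwise $u$ joins piece $i$. In either case it is removed.

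Suppose $u$ lies in a fraction $\pi_u$ of the balls $B(v,r_{j+1})$, $v\in Q'$. It survives the step with probability at most $(1-\pi_u)^{t_j}$, and $\pi_u(1-\pi_u)^{t_j}\le1/t_j$. The expected total size of these balls after the step is therefore at most $|Q'||U|/t_j=|Q'|n_{j+1}/2$. So $|Q'|$ halves in expectation, and $Q'$ is empty at the end of the phase with probability at least $1-k^{-4}$. If it is not, we declare failure.

By induction, during phase $j$ each remaining $v\in Q$ has $|B(v,r_j)|\le n_j$. Hence the pieces of phase $j$ have at most $n_j$ vertices. Since $n_J<1$, no vertex of $Q$ remains at the end. No arc leads from a piece to a later piece or to a remaining vertex. We place the pieces at the end of the order, with the first piece last.

Next do the same to the remaining vertices with all arcs reversed, using those whose in-ball of radius $r_0$ in $H[U]$ has at most $n_0$ vertices. These pieces go at the beginning of the order. Each vertex still left has both balls of radius $r_0$ larger than $|U|/2$ in $H[U]$. Any two such vertices are at distance at most $g$, and they form one class. Finally, decompose all pieces recursively in parallel.

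*The loss.* Fix $u$ and a step of phase $j$, and reveal the radii one at a time. For $0\le y<w_j$ we have $\Pr[Y_i=y]\le2p_j\Pr[Y_i>y]$. Also $t_j\Pr[Y_i=w_j]\le\Lambda^{-4}$. Hence, in this step,

$$\Pr[u\text{ is discarded}]\le 2p_j\Pr[u\text{ joins a piece}]+\Lambda^{-4}.$$

Joining a piece in phase $j$ shrinks the set containing $u$ by a factor of at least $2^{2^j}$. The sum of $2^j$ over all pieces that $u$ ever joins is thus at most $\Lambda$. Moreover, $u$ takes part in only $O(J\Lambda^2)$ steps. So $u$ is discarded with probability at most $1/12+O(J/\Lambda^2)\le1/6$. By Markov's inequality, the procedure succeeds with probability at least $1/2-o(1)$. ∎

### 3.2 Packing short cycles

Consider a graph on $\{1,\dots,k\}$ with two kinds of arcs, *weak* and *strict*. Loops are allowed. A *short cycle* is a closed walk consisting of one strict arc followed by at most $g$ weak arcs. Put $L=2(g+1)$.

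A *packing* assigns nonnegative amounts to the short cycles. The *load* of an arc is the total amount that traverses it, counted with multiplicity. The load of a vertex is the total load of its outgoing arcs, which equals that of its incoming arcs.

**Lemma 3.** *One can find in RNC one of the following:*

*(a) the arc loads of a packing of total amount at least $k/(4L)$, in which every vertex has load at most 1;*

*(b) an ordered partition of at least $k/2$ vertices, with no backward weak arc and no strict arc inside a class.*

*Proof.* Give each short cycle the amount $\xi=(g+1)^{-2}k^{-(g+1)}$, so that all loads are at most 1. A vertex is marked as soon as its load is at least $1/2$. Repeatedly double the amounts of all short cycles that avoid the marked vertices. Loads stay at most 1, and after $\lceil\log(1/\xi)\rceil$ doublings every short cycle contains a marked vertex. As in [12], the cycles are not listed. The number of them through each arc is read off powers of the adjacency matrices of the unmarked vertices.

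If at least $k/4$ vertices are marked, the total load is at least $k/8$. A short cycle has at most $L/2$ arcs, so (a) holds. Otherwise apply Lemma 2 to the weak arcs among the unmarked vertices. A strict arc inside a class would complete an unmarked short cycle, so (b) holds. ∎

## 4 Routing flow against an order

In this section we are given a network with polynomially bounded positive integer capacities $c$, in which some edges are special. It has pairwise disjoint source sets $A_1,\dots,A_r$ and sink sets $B_1,\dots,B_r$, where $r\le k$. By adding empty sets, assume $r=2^D$ with $1\le D\le\Lambda$.

A walk from $A_a$ to $B_b$ is *backward* if $a>b$. A *fractional cut* is a nonnegative length function under which every backward walk has length at least 1. Let $\varphi$ be a polynomially bounded positive integer.

### 4.1 Finding a flow or a fractional cut

**Lemma 4.** *One can find in RNC either a flow of value $\varphi$ on backward walks with congestion at most 4, or a fractional cut $x$ with $c\cdot x\le4\varphi$.*

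*Proof.* Take the complete binary tree with leaves $1,\dots,r$. Each internal node defines a single commodity, from the sources of its right half to the sinks of its left half. Every backward walk belongs to exactly one commodity. Put $\lambda=D\sum_ec(e)$, and $\lambda_\ell=2\lambda-\ell\lambda/D$ for $0\le\ell<D$.

*One sweep.* Start with integer lengths $y\ge0$ satisfying $c\cdot y\le2\lambda\varphi$. Process the depths $\ell=0,\dots,D-1$ in order. At depth $\ell$, let $y'$ be the current lengths. Each commodity of this depth independently finds a flow $f\le c$ that maximizes

$$\sum_P(\lambda_\ell-y'(P))f_P .$$

This is a minimum cost circulation problem, and its flow paths satisfy $y'(P)\le\lambda_\ell$. Its dual solution consists of integer tolls $0\le z\le\lambda_\ell$ with $c\cdot z\le\lambda_\ell|f|$, such that $(y'+z)(P)\ge\lambda_\ell$ for every walk $P$ of the commodity. Add all these tolls to the lengths and go to the next depth.

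We claim that at most $2D+1$ commodities of depth $\ell$ use any edge $e$. For each such commodity $I$, choose a flow path through $e$. Split it at the head of $e$ into parts of $y'$-lengths $\alpha_I$ and $\beta_I$. Suppose $I'$ lies to the right of $I$. The first part for $I'$, followed by the second part for $I$, is a walk of a commodity of smaller depth. Therefore

$$\alpha_{I'}+\beta_I\ \ge\ \lambda_\ell+\lambda/D\ \ge\ \alpha_I+\beta_I+\lambda/D .$$

The numbers $\alpha_I\in[0,2\lambda]$ thus differ pairwise by at least $\lambda/D$, which proves the claim.

The flows of the sweep together have congestion at most $W=D(2D+1)$. If their total value is less than $\varphi$, the final lengths divided by $\lambda$ form a fractional cut of weight at most $4\varphi$. Otherwise scale them down to a flow $f$ of value $\varphi$. It satisfies $y\cdot f\le2\lambda\varphi$.

*Reducing the congestion.* We use multiplicative weights [26]. Start with $\omega_e=1$ on each of the $m'$ edges of the network. Perform a sweep with

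$$y(e)=\left\lceil\frac{\lambda\varphi\,\omega_e}{c(e)\sum_{e'}\omega_{e'}}\right\rceil,$$

which satisfies $c\cdot y\le2\lambda\varphi$. If it returns a fractional cut, stop. Otherwise multiply each $\omega_e$ by $1+f(e)/(Wc(e))$, and repeat. Each update multiplies $\sum_e\omega_e$ by at most $1+2/W$.

Let $\bar f$ be the average flow after $T=W\lceil\log m'\rceil$ sweeps. Since $1+u\ge2^u$ on $[0,1]$,

$$2^{T\bar f(e)/(Wc(e))}\le m'\exp(2T/W).$$

Hence $\bar f(e)/c(e)\le1+2/\ln2<4$. ∎

### 4.2 Rounding the fractional cut

The standard rounding for this pattern of demands loses $O(\log r)$; see [7]. We need a smaller loss, and obtain it with a random stopping rule resembling the sparse vector technique of differential privacy [11].

**Lemma 5.** *From a fractional cut $x$ one can find in RNC a set of edges of capacity $O(\log\log k)\,(c\cdot x)$ that meets every backward walk.*

*Proof.* Name the internal tree node that separates leaves $j$ and $j+1$ by $j$. Put

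$$d_j(v)=\min\{1,\ dist_x(A_{j+1}\cup\dots\cup A_r,\ v)\}.$$

Let $\gamma=2\ln(D+1)$. For each depth choose an independent threshold $\theta\in(0,1/2]$ with distribution function $\Phi(t)=(\exp(\gamma t)-1)/D$.

Each vertex $v$ descends from the root. At node $j$ it goes right if $d_j(v)<\theta$, goes left if $d_j(v)>1-\theta$, and otherwise stops with label $j+\frac12$. If it reaches leaf $a$, its label is $a$.

A vertex of $A_a$ goes right at every node $j<a$, so its label is at least $a$. A vertex of $B_b$ goes left at every node $j\ge b$, so its label is at most $b$. Hence the edges along which the label decreases meet every backward walk.

Consider an edge $u\to v$ of length $\eta\le1/\gamma$. We have $d_j(v)\le d_j(u)+\eta$ for all $j$. Until it stops, $u$ follows a path in the tree that does not depend on the thresholds. Let $j$ be the node of depth $\ell$ on that path, and let $\mu_\ell=\min\{d_j(u),1-d_j(u)\}$. Let $q_\ell$ be the probability that $u$ reaches this node. It stops there with probability $q_\ell\Phi(\mu_\ell)$, so $\sum_\ell q_\ell\Phi(\mu_\ell)\le1$.

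If the edge is cut, then at some node either $u$ goes right and $v$ does not, or $u$ stops and $v$ goes left. Both cases imply $|\theta-\mu_\ell|\le\eta$. On this interval the density of $\theta$ is at most $3\gamma(\Phi(\mu_\ell)+1/D)$. The edge is therefore cut with probability at most

$$6\gamma\eta\sum_\ell q_\ell\,(\Phi(\mu_\ell)+1/D)\le12\gamma\eta .$$

The same bound is trivial for $\eta>1/\gamma$. Markov's inequality completes the proof. ∎

### 4.3 Walks within a class

A walk from $A_a$ to $B_b$ is *bad* if it is backward, or if $a=b$ and it contains a special edge.

**Corollary 6.** *There is a constant $C$ such that one can find in RNC either a flow of value $\varphi$ on bad walks with congestion at most 4, or a set of edges of capacity at most $C\varphi\log\log k$ that meets every bad walk.*

*Proof.* Apply Lemma 4. If it gives a flow, we are done. Otherwise delete the edges given by Lemma 5. Let $R_a$ be the set of vertices that now lie on a walk from $A_a$ to $B_a$. These sets are disjoint, since a common vertex would give a backward walk.

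For each $a$, take two copies of the network induced on $R_a$. Redirect each special edge of the first copy to its head in the second copy. Compute a maximum flow and a minimum cut from $A_a$ in the first copy to $B_a$ in the second.

If the flow values sum to at least $\varphi$, the flows scale down to a flow of value $\varphi$ on bad walks with congestion at most 2. Otherwise the cuts have total capacity less than $\varphi$ and meet all remaining bad walks. ∎

## 5 Approximating weighted SUBSET-FES

### 5.1 The algorithm

Let $F$ be a feedback set of weight $k$. Replace each $e\in F$ by $c(e)$ parallel unit edges. This gives $k$ *terminals* $t_i\to s_i$.

Form a network from $G-F$, using the weights as capacities. For each terminal $i$, add new vertices $a_i,b_i$ and unit capacity edges $a_i\to s_i$ and $t_i\to b_i$. The second of these edges is special if terminal $i$ is special. An ordered partition $S_1,\dots,S_r$ of some of the terminals defines the sources $A_h=\{a_i:i\in S_h\}$ and the sinks $B_h=\{b_i:i\in S_h\}$.

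Put $\varphi=\lfloor k/(4C\log\log k)\rfloor$ and $p=2\Lambda$. All matrices below have a row for each terminal $i$, and two columns $(j,\mathrm{weak})$ and $(j,\mathrm{strict})$ for each terminal $j$. The algorithm is shown in Figure 1. The number of rounds $R$ is fixed in the analysis.

> **shrink**$(G,F)$
>
> Set $Y=0$, and repeat the following $R$ times.
>
> 1. Compute $Z=Y(Y^TY)^{p/2-1}$. Form the graph on the terminals whose weak and strict arcs are the positive entries of $Z$. Apply Lemma 3 to it.
> 2. If the result is a packing, let $M$ be *minus* its matrix of arc loads.
> 3. If the result is an ordered partition, apply Corollary 6.
>    - If it gives a cut, call a terminal *released* if it belongs to the partition and neither of its two new edges is cut. Return the cut edges of $G-F$, together with the edges of $F$ that have no released copy.
>    - If it gives a flow, let $M$ record one quarter of the amount sent from $a_i$ to $b_j$ in row $i$. Use column $(j,\mathrm{strict})$ if $i$ and $j$ are in the same class, and column $(j,\mathrm{weak})$ otherwise.
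> 4. Set $Y\leftarrow Y+M$.

**Fig. 1.** Shrinking a feedback set.

### 5.2 The analysis

**Lemma 7.** *Any set returned by* shrink *is a feedback set of weight at most $3k/4$.*

*Proof.* At most $k/2$ terminals lie outside the partition, and the cut has capacity at most $k/4$. This gives the weight bound.

Suppose an interesting cycle avoids the returned set. It contains an edge of $F$, and each such edge has a released copy. Consecutive released terminals $i,j$ on the cycle give a walk from $a_i$ to $b_j$ that avoids the cut. None of these walks is backward, so all these terminals lie in one class. But one of the walks contains the special edge of the cycle. That walk is bad, a contradiction. ∎

**Lemma 8.** *There is a choice $R=(\log k)^{O(1)}$ such that* shrink *returns a set whenever $\tau\le\varphi/(8L)$.*

*Proof.* Let $F^*$ be an optimal feedback set. Sort the strongly connected components of $G-F^*$ topologically, and let $\rho(i)$ be the position of the component containing $s_i$. Define

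$$Z^*_{i,(j,\mathrm{weak})}=\tfrac1L-\mathbf 1[\rho(i)>\rho(j)],\qquad Z^*_{i,(j,\mathrm{strict})}=\tfrac1L-\mathbf 1[\rho(i)\ge\rho(j)].$$

First we show that

$$\|Z^*\|_1\le2k(\Lambda+2). \tag{2}$$

Build a balanced binary tree on the distinct values of $\rho$. The matrix $\mathbf 1[\rho(i)>\rho(j)]$ is a sum of all-one rectangles, one for each internal node. An $a\times b$ rectangle has trace norm $\sqrt{ab}\le a+b$, so each depth contributes at most $k$. The matrix $\mathbf 1[\rho(i)=\rho(j)]$ and the constant matrix each contribute at most $k$. This proves (2).

Next we show that every round that does not return satisfies

$$\|M\|_\infty\le1,\qquad\langle M,Z\rangle\le0,\qquad\langle M,Z^*\rangle\ge\frac{\varphi}{8L}. \tag{3}$$

The first inequality holds because the absolute row and column sums of $M$ are at most 1.

Suppose $M$ comes from a packing. It is nonpositive and supported on positive entries of $Z$, so $\langle M,Z\rangle\le0$. On a short cycle at least one of the indicators in $Z^*$ equals 1, since otherwise $\rho$ would increase around the cycle. The entries of $Z^*$ along the cycle thus sum to at most $(g+1)/L-1=-1/2$. Hence $\langle M,Z^*\rangle\ge k/(8L)$.

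Suppose $M$ comes from a flow. It is nonnegative, and by Lemma 3(b) it is supported on nonpositive entries of $Z$. So again $\langle M,Z\rangle\le0$.

Identify the edge $t_j\to b_j$ with terminal $j$. Then at most $4\tau$ units of flow meet $F^*$. A flow walk from $a_i$ to $b_j$ that avoids $F^*$ gives a walk from $s_i$ to $s_j$ in $G-F^*$, so $\rho(i)\le\rho(j)$. If the walk contains a special edge then $\rho(i)<\rho(j)$, because no special edge lies on a cycle of $G-F^*$. Every such walk is therefore recorded at an entry where $Z^*$ equals $1/L$. All entries of $Z^*$ are at least $1/L-1$, so

$$\langle M,Z^*\rangle\ge\frac14\left(\frac\varphi L-4\tau\right)\ge\frac{\varphi}{8L}.$$

This proves (3).

The function $\|Y\|_p^p$ is convex with gradient $pZ$. Thus $\langle M,Z\rangle\le0$ implies $\|Y-M\|_p\ge\|Y\|_p$. Also $\|M\|_p\le k^{1/p}\le2$. By (1),

$$\|Y+M\|_p^2\le\|Y\|_p^2+8p .$$

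If $R$ rounds pass without a return, then

$$\frac{R\varphi}{8L}\le\langle Y,Z^*\rangle\le\|Y\|_p\|Z^*\|_1\le\sqrt{8pR}\cdot2k(\Lambda+2).$$

This forces $R=O(\log^5k\,(\log\log k)^4)$. We choose $R$ just above this bound. ∎

**Theorem 9.** *For weighted FVS, FES, SUBSET-FVS and SUBSET-FES, and for multi-cut in circular networks, there is an RNC algorithm that outputs a feasible solution whose weight, with high probability, is $O(\tau\log n(\log\log n)^2)$. For integer weights it is also $O(\tau\log\tau(\log\log\tau)^2)$.*

*Proof.* Apply Proposition 1, and let $\tau'$ be the new optimum. Starting from the given feedback set, call *shrink* until it fails to return a set or the weight drops below a constant. By Lemma 7 there are $O(\log n)$ calls. Each has polylogarithmically many rounds. Each round is in RNC, and $Z$ is computed exactly over the rationals.

By Lemma 8, the final weight $k$ is constant or satisfies $\varphi<8L\tau'$. In the latter case $k=O(\tau'\log k(\log\log k)^2)$. Hence $k=O(\tau'\log\tau'(\log\log\tau')^2)$. Finally $\tau'\le m^2$, and $\tau'\le\tau^2$ for integer weights. ∎

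## 6 Approximating the fractional optimum

A fractional feedback vertex set assigns nonnegative values to the vertices so that every cycle receives total value at least 1. Explicit positive linear programs can be approximated within $1+\varepsilon$ in NC [23], although solving them exactly is P-complete [28]. We show that this implicit one is hard even to approximate.

**Theorem 10.** *Fix $0<\delta<1$. There is a polylogarithmic-space reduction that maps a Boolean circuit with $N$ gates and fixed inputs to an integer $K$ and an unweighted directed graph on $n\le2^{(\log N)^{O(1)}}$ vertices, such that:*

*(i) if the circuit outputs 1, the graph has $K$ vertex-disjoint cycles;*

*(ii) if the circuit outputs 0, then $\tau^*<K/(\log n)^{1-\delta}$.*

We encode the circuit by multilinear polynomials, as in interactive proofs [13, 14]. Kalai, Raz and Regev [18] used proof systems to obtain space lower bounds for other linear programs. We may assume that $N$ is large. Put $h=\lceil4/\delta\rceil$. The parameter $w=(\log N)^{O(1)}$ is fixed at the end.

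### 6.1 The gadgets

We may assume that $x_0=0$ and $x_t=1-x_{a(t)}x_{b(t)}$ for $1\le t\le N$, where $a(t),b(t)<t$. The output is $x_N$. Write indices with $d=\lceil\log(N+1)\rceil$ bits. Let $S=Nd$, and let $q$ be a prime between $wS$ and $2wS$.

Let $\chi_t$ be the multilinear polynomial over $\mathbb F_q$ that is 1 at $t$ and 0 elsewhere on $\{0,1\}^d$. Put $f_t=\sum_{s<t}x_s\chi_s$.

For each $z\in\mathbb F_q^d$ we define a process with $S$ steps $(t,i)$, taken in lexicographic order, where $1\le t\le N$ and $1\le i\le d$. Its state lies in $\mathbb F_q^3$ and is initially zero. Write $a=a(t)$ and $b=b(t)$. Step $(t,i)$ chooses any *slope* $\sigma\in\mathbb F_q^3$ and performs

$$(v,u,u')\ \mapsto\ \bigl(v,\ u+\sigma_2(a_i-z_i),\ u'+\sigma_3(b_i-z_i)\bigr).$$

If $i=d$ and $t<N$, all three coordinates are then replaced by $v+(1-uu')\chi_t(z)$. A final state is *accepting* if $uu'=0$.

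The *true state* before step $(t,i)$ is

$$\bigl(f_t(z),\ f_t(a_1,\dots,a_{i-1},z_i,\dots,z_d),\ f_t(b_1,\dots,b_{i-1},z_i,\dots,z_d)\bigr).$$

It is an affine function of $z_i$, whose slope we call the *true slope*. Always choosing the true slope keeps the process in true states. This run accepts exactly when $x_N=1$.

The gadget of $z$ has a vertex for each state before each step, and one for each final state. For each step, state $X$ and slope $\sigma$, it has a path from the vertex of $X$ to the vertex of the resulting state. The internal vertices of this path are called *ports*. There is one port for each $\sigma'\ne\sigma$, in lexicographic order. The *label* of this port consists of:

- the step;
- the coordinates of $z$ other than $z_i$;
- the affine map $y\mapsto X+\sigma'(y-z_i)$.

Each accepting vertex has a *return edge* to the *start vertex*, which is the zero state before the first step.

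A label is *true* if its affine map gives the true state as a function of $z_i$. There are $Sq^{d-1}$ true labels. The gadgets have two properties.

**(A)** If $x_N=1$, the true runs are cycles, and no label appears twice among them. Indeed, they use only labels that are not true, and a false affine map agrees with the true one for at most one value of $z_i$.

**(B)** If $x_N=0$, every cycle in a gadget contains a port with a true label. Indeed, the cycle is an accepting run, so it chooses a false slope at some step. At the first such step its state is true, and it passes through the port of the true slope.

Assign to each vertex an integer *time* in $[0,H]$, where $H=S(q^3+1)$, according to its step and, for a port, the rank of $\sigma'$. Time increases along every edge other than a return edge. Ports with equal labels have equal times.

### 6.2 Gluing the gadgets

We will identify ports that have equal labels. This creates cycles that move between gadgets. We use two lifts to ensure that the harmful cycles contain many return edges.

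The first lift follows Margulis [24]. Number the ports of all the gadgets $1,\dots,P$, and give port $\pi$ the matrix

$$g_\pi=\begin{pmatrix}1&2\pi\\0&1\end{pmatrix}\begin{pmatrix}1&0\\2&1\end{pmatrix}\begin{pmatrix}1&-2\pi\\0&1\end{pmatrix}.$$

These matrices freely generate a subgroup of $SL_2(\mathbb Z)$. A word of length at most $4h$ in them has entries of size $P^{O(h)}$. So for a modulus $p_0=P^{O(h)}$, no nonempty reduced word of that length is the identity in $\Gamma=SL_2(\mathbb Z/p_0)$.

Take a *copy* of each gadget for each $\gamma\in\Gamma$. There are $K_1=q^d|\Gamma|$ copies. Name port $\pi$ of copy $\gamma$ by the pair $(\mathrm{label}(\pi),\gamma g_\pi)$, and identify ports with equal names. Call the resulting graph $G_1$. Each edge is *owned* by the copy it came from.

Consider the bipartite incidence graph between copies and names, with one edge for each port. A cycle in it gives a reduced word equal to the identity, so its girth exceeds $4h$. In particular, two ports of one copy are never identified. We also obtain:

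**(C)** Among any $s$ copies, there are at most $4s^{1+1/h}$ pairs $(\iota,v)$ such that vertex $v$ belongs to copy $\iota$ and to another of these copies.

To see this, for each such $v$ join one of its copies to the others. The resulting graph on $s$ vertices has girth more than $2h$. By the Moore bound it has at most $2s^{1+1/h}$ edges, and the number of pairs is at most twice the number of edges.

The second lift gives each copy a direction vector, in the spirit of the flow-cut gap construction of [10]. We use the explicit expanders of Guruswami, Umans and Vadhan [16]. They assign to each copy $\iota$ a set $E(\iota)\subseteq\{1,\dots,m_1\}$ of size at most $\Delta$, such that the sets of any $2w+1$ copies cover at least $(2w+1)\Delta/2$ elements. Here

$$\Delta=O(\log K_1\log w)^{1+h},\qquad m_1\le\Delta^2(2w+1)^{1+1/h},$$

and $E(\iota)$ is computable in time polynomial in $\log K_1$.

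Let $m_2=\lceil4(2w)^{1+1/h}\rceil$. Let $p_1$ be the least prime greater than both $wH$ and $K_1|V(G_1)|$. Assign distinct elements $\zeta\in\mathbb F_{p_1}$ to the pairs $(\iota,v)$, and put

$$\Theta(\iota,v)=\bigl(\mathrm{time}(v)\,\mathbf 1_{E(\iota)};\ 1,\zeta,\dots,\zeta^{m_2-1}\bigr)\ \in\ \Omega=\mathbb F_{p_1}^{m_1+m_2}.$$

The final graph $G_2$ has vertex set $V(G_1)\times\Omega$. An edge $u\to v$ owned by $\iota$ gives the edges

$$(u,y)\to\bigl(v,\ y+\Theta(\iota,v)-\Theta(\iota,u)\bigr),\qquad y\in\Omega .$$

**Lemma 11.** *If a cycle of $G_2$ uses at most $w$ return edges, its projection to $G_1$ contains a cycle of a single copy.*

*Proof.* The projection is a closed walk whose shifts sum to zero in $\Omega$. Let $E^*$ be the union of the sets $E(\iota)$ over the owners of its return edges. Then $|E^*|\le w\Delta$.

Consider a coordinate $j\le m_1$ outside $E^*$. Each edge whose owner has $j\in E(\iota)$ contributes a positive time difference to it. These contributions total at most $wH<p_1$, so there are none. Thus every owner of an edge of the walk has $E(\iota)\subseteq E^*$. By expansion, there are at most $2w$ owners.

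Let $\beta(\iota,v)$ be the number of edges of the walk owned by $\iota$ that enter $v$, minus the number that leave $v$. It can be nonzero only if $v$ also belongs to another owner. By (C), at most $m_2$ of these numbers are nonzero.

The last $m_2$ coordinates give a Vandermonde system for these numbers, so they all vanish modulo $p_1$. The walk visits each vertex at most $w$ times, so $|\beta(\iota,v)|\le w<p_1$ and they vanish as integers. The edges of each owner are therefore balanced at every vertex, and they contain a cycle. ∎

### 6.3 Completing the reduction

*Proof of Theorem 10.* Output $G_2$ and $K=K_1|\Omega|$.

Suppose $x_N=1$. By (A), the true runs of the $K_1$ copies are disjoint cycles of $G_1$: different gadgets use different labels, and different copies of one gadget give a port different names. The shifts telescope along each of these cycles, so each lifts to $|\Omega|$ disjoint cycles. This proves (i).

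Suppose $x_N=0$. Give value 1 to every vertex of $G_2$ that lies over a true label, and value $1/w$ to every vertex that lies over a start vertex. A cycle with at least $w$ return edges is covered by the start vertices. Every other cycle is covered by Lemma 11 and (B). Hence

$$\tau^*\le\left(\frac Sq+\frac1w\right)K\le\frac{2K}{w}.$$

It remains to choose $w$. For $w\le N$ we have $\log p_1=O(\log^2N)$. Therefore $\log n\le w^{1+1/h}(\log N)^{c_h}$ for a constant $c_h$. Take $w=\lceil(\log N)^{hc_h}\rceil$. Then $\log n\le w^{1+2/h}$, and

$$(\log n)^{1-\delta}\le w^{1-\delta/2}<w/2 .$$

This proves (ii). Vertex names have polylogarithmic length, and the primes and the adjacency relation can be computed in polylogarithmic space. ∎

**Corollary 12.** *Fix $0<\delta<1$. If the unweighted fractional FVS optimum can be approximated within $(\log n)^{1-\delta}$ in polylogarithmic space, in particular in NC, then every problem in P can be solved in polylogarithmic space. If it can be so approximated in RNC, then every problem in P has randomized circuits of polylogarithmic depth and quasi-polynomial size.*

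*Proof.* Circuit evaluation is P-complete, and such an approximation distinguishes (i) from (ii). A polylogarithm of $n$ is a polylogarithm of $N$. For the second statement, a polylogarithmic-space reduction can be computed by circuits of polylogarithmic depth and quasi-polynomial size. ∎

In the other direction, Theorem 9 and the integrality gap bound of [12, 27] approximate $\tau^*$ within $O(\log^2n(\log\log n)^3)$ in RNC. We leave open the right exponent between 1 and 2, and whether the extra $\log\log n$ in Theorem 9 can be removed.
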